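# Spurious Likelihood Maxima in Graphical Gaussian Models with Equal Partial Correlations

Claude

*Autonomous unpublished manuscript*

**Summary.** In an RCOR model, vertices of one colour share a partial variance and edges of one colour share a partial correlation. With a single vertex colour the likelihood equations have at most one solution. We show that a second vertex colour removes every bound on the number of solutions that is independent of the graph, even when the model is correct and the sample is infinite. For a suitable graph and true distribution, the profile of the expected log-likelihood in a model with three parameters approximates any given continuous function on an interval, up to affine changes of the axes. There can thus be arbitrarily many local maxima at which the partial correlation has the wrong sign. The same can happen with free partial variances and one common partial correlation if its true value is negative, whereas a non-negative true value always gives a unique solution. With two vertex colours and many edge colours, the number of local maxima can be exponential in the number of variables, and maximizing the likelihood for general data is NP-hard. The constructions use nearly singular covariance matrices.

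*Keywords:* coloured graph; curved exponential family; iterative partial maximization; Marchenko–Pastur law; marginal likelihood; multimodality; profile likelihood.

## 1. Introduction

Højsgaard and Lauritzen (2008) introduced RCOR models as a scale invariant way of imposing symmetry on a graphical Gaussian model. They proved that the log-likelihood is concave in the scale parameters and in the partial correlations separately, and fitted the models by alternating between the two. They also obtained uniqueness of the estimate when all edges of a colour join the same pair of vertex classes. Such a colouring is called *edge regular* (Gehrmann, 2011), and the model is then linear in the concentration matrix.

For other colourings they raised the question of multiple solutions, and reported a multimodal example on six variables due to S. T. Jensen; see also Jensen and Madsen (2004). More recently, Bogdan et al. (2025) studied the same parametrization with a lasso penalty in place of equality restrictions. They found multiple optima, but showed that all coordinatewise optima are consistent as the penalty vanishes.

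Multimodality in a curved Gaussian family is often a symptom of a small sample or a poor fit (Sundberg, 2010). Under a correct model it disappears asymptotically in the common mean problem (Eaton and Freedman, 2000) and in bivariate seemingly unrelated regressions (Drton and Richardson, 2004). We show in Section 6 that it also disappears in Jensen's example. One might therefore hope that uniqueness extends to all correctly specified RCOR models in large samples. The following four cases show how far this is from being true.

**A butterfly with nine vertices.** Let two complete graphs on five vertices share one vertex, and let all partial correlations along edges equal $-0.585$. In large samples the alternating algorithm, started from the fit under independence, returns a *positive* partial correlation (Example 1).

**Three parameters.** A model with fewer than three parameters has one vertex class or no edges, so it is edge regular. Already with two vertex classes and one edge class, the profile of the expected log-likelihood can have essentially any shape on an interval (Proposition 1).

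**Free partial variances.** With atomic vertex classes and one edge class, the answer depends on the sign of the true partial correlation. Negative values again allow any shape, and passing to the marginal likelihood does not remove the local maxima. Non-negative values give a unique solution on every graph (Propositions 2 and 3).

**Many edge colours.** With two vertex classes, fixing a single ratio of scales makes the estimation problem convex. Yet there can be exponentially many local maxima along this ratio, and the maximum is NP-hard to approximate (Propositions 4 and 5).

For Gaussian mixtures, Jin et al. (2016) found spurious maxima of the expected log-likelihood by letting the true distribution degenerate, and we use the same general device. We know of no earlier example for a correctly specified RCOR model.

## 2. Preliminaries and notation

### 2.1. RCOR models

Consider a graph on $p$ vertices with vertex colour classes $\mathcal V$ and edge colour classes $\mathcal E$. A class with one element is *atomic*. For $u\in\mathcal V$ let $T^u$ be the diagonal indicator matrix of $u$, and for $u\in\mathcal E$ let $T^u$ be its adjacency matrix. The RCOR model consists of the centred Gaussian distributions with concentration matrix

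$$K=ACA,\qquad A=\sum_{u\in\mathcal V}\eta_uT^u,\qquad C=I+\sum_{u\in\mathcal E}\delta_uT^u,$$

where $\eta_u>0$ and $C$ is positive definite. The partial correlation on an edge in $u$ is $-\delta_u$. If there is only one edge class we write $C=I+\delta T$.

Let $S$ be the empirical covariance matrix, on $f$ degrees of freedom. The log-likelihood is $f/2$ times

$$\ell(K;S)=\log\det K-\operatorname{tr}(KS).$$

This is strictly concave in $\eta$ for fixed $\delta$, and in $\delta$ for fixed $\eta$. The likelihood equations are

$$\operatorname{tr}(T^uASA)=\operatorname{tr}(T^uC^{-1}),\quad u\in\mathcal E, \tag{1}$$

$$\operatorname{tr}(T^uCASA)=|u|,\quad u\in\mathcal V. \tag{2}$$

Summing (2) gives $\operatorname{tr}(CASA)=p$. Together with (1) this shows that every solution satisfies

$$\operatorname{tr}(C'ASA)=\operatorname{tr}(C'C^{-1})\quad\text{for all } C'=I+\sum_{u\in\mathcal E}\delta'_uT^u. \tag{3}$$

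True values carry an asterisk and always belong to the model. We call $\ell(\cdot\,;\Sigma^*)$, where $\Sigma^*=(K^*)^{-1}$, the *population log-likelihood*. Its only global maximum is $K^*$, and any other local maximum is *spurious*.

The *profile* is $P(\delta;S)=\max_\eta\ell(ACA;S)$. Since

$$\operatorname{tr}(CASA)\ge\lambda_{\min}(C)\sum_{u\in\mathcal V}\eta_u^2\operatorname{tr}(T^uS),$$

the maximum is attained, and $P$ is jointly continuous, whenever $S$ is positive semidefinite with $\operatorname{tr}(T^uS)>0$ for all $u\in\mathcal V$. We may therefore calculate $P$ at a singular limit of true covariance matrices and transfer the result, uniformly on compact sets of admissible $\delta$.

### 2.2. Separated peaks

Let $S$ be positive definite, so that the sets $\{\ell\ge c\}$ in the parameter space are compact. We say that $\ell$ has $m$ *separated peaks* if, for some $c$, there are $m$ connected components of $\{\ell\ge c\}$ which each contain a point with $\ell>c$. For example, with one edge class it suffices that $P$ lies alternately below and above $c$ at $2m+1$ increasing values of $\delta$, beginning below.

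Separated peaks have three useful properties.

(a) Each peak contains a local maximum, namely its highest point.

(b) Peaks persist under sampling. Take $c'$ slightly larger than $c$. For $S'$ near $S$, the set $\{\ell(\cdot\,;S')\ge c'\}$ lies in the compact set $\{\ell(\cdot\,;S/2)\ge c'\}$. By uniform convergence there, it is contained in $\{\ell(\cdot\,;S)\ge c\}$, and each peak still has a point above level $c'$. So, almost surely, the sample likelihood has a local maximum in each population peak for all large $f$.

(c) An algorithm which changes either $\eta$ or $\delta$ at each step, and never decreases $\ell$, cannot leave a peak. By separate concavity, the segment between successive iterates stays in $\{\ell\ge c\}$.

Uniqueness also persists. For $S$ near $\Sigma^*$, all solutions of (1) and (2) lie in a fixed compact set: $\operatorname{tr}(KS)=p$ bounds $\eta$, equation (3) with $C'=I$ bounds $C^{-1}$, and (2) keeps $\eta$ away from zero. The information matrix at $K^*$ is non-singular. Hence, if $K^*$ is the only solution for $S=\Sigma^*$, the implicit function theorem gives exactly one solution for all large $f$, almost surely.

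*Example 1.* Take the butterfly of Section 1, with one edge class and atomic vertex classes. Put $A^*=I$ and $\delta^*=d=0.585$. With $b=1+3d$ and $\Delta=b-8d^2=0.0172>0$, the matrix $C^*$ is positive definite.

The shared vertex has variance $b/\Delta$ and covariance $-d/\Delta$ with each other vertex. Two other adjacent vertices have covariance $q=d^2/(b\Delta)-d/\{b(1-d)\}$ and variance $q+1/(1-d)$. The marginal correlation is therefore $-0.890$ on eight edges and $0.736$ on twelve, and the sum over all edges is $1.71$.

At the fit under independence, $\partial\ell/\partial\delta$ is $-2$ times this sum. The first update of $\delta$ thus makes it negative and raises $\ell$ above $P(0;\Sigma^*)$. By (c), the iterates never return to $\delta=0$. The same argument applies to all $S$ near $\Sigma^*$.

## 3. Two vertex classes and one edge class

### 3.1. Model specification

Fix positive numbers $y_1,\dots,y_N$, to be chosen in Section 3.3. Let $M\ge4$ be a large multiple of $N$ and put $L=2M^2$.

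Form a graph $H$ from a star with $M$ leaves and a complete graph $Q$ on $L$ further vertices, by joining one leaf $\beta$ to every vertex of $Q$. For each $j$, add $L/N$ separate complete graphs with $k_j=L-\lfloor My_j\rfloor$ vertices. The resulting graph is decomposable, and $p/L^2\to1$ as $M\to\infty$. All edges have the same colour. The vertex classes are $V_1=Q$ and its complement $V_2$.

Let $-\lambda$ be the smallest eigenvalue of $T$, with eigenvector $v$. The star is an induced subgraph, so $\lambda\ge\sqrt M\ge2$. Hence $v$ vanishes outside $H$, is constant on $Q$, and is constant on the leaves other than $\beta$.

The eigenvalue equations determine $v$ from its value at the centre of the star, so the eigenvalue is simple. If that value is 1, the ordinary leaves have value $-1/\lambda$, and

$$v_\beta=-\frac1{\lambda-\theta},\qquad v_Q=-\frac{v_\beta}{L-1+\lambda},\qquad \lambda=\frac{M-1}\lambda+\frac1{\lambda-\theta},$$

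where $\theta=L/(L-1+\lambda)\in(0,1)$. In particular $\lambda\le\sqrt M+1$. Thus $\sqrt M\,v_\beta\to-1$, and the squared length of the restriction of $v$ to $V_2$ tends to 2.

Let $v_1,v_2$ be the restrictions of $v$ to $V_1,V_2$, extended by zero and normalized to unit length. Put $b_{ij}=v_i^\top Tv_j$. Then

$$b_{11}=L-1,\qquad b_{12}=-\omega\sqrt M\ \text{ with }\ \omega\to1,\qquad |b_{22}|\le\sqrt M. \tag{4}$$

The last bound holds because $v_2$ is supported on the star.

As $\delta^*\uparrow1/\lambda$, the matrix $(1-\lambda\delta^*)(C^*)^{-1}$ tends to the projection onto $v$. We may therefore choose the two true scales, depending on $\delta^*$, so that

$$\Sigma^*\to S_0=(v_1+v_2)(v_1+v_2)^\top.$$

### 3.2. Profile likelihood

We examine the negative values

$$\delta=-1/x,\qquad x=L-1+Mz,\qquad 1\le z\le2.$$

They are admissible because $x\ge L+3$ and the largest degree is $L+1$. Below, limits are as $M\to\infty$ and are uniform in $z$, and "const" denotes terms not depending on $z$.

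Write $\eta_1/\eta_2=s/\sqrt M$ and $x'=x-b_{22}$. By (4),

$$\operatorname{tr}(KS_0)=\eta_2^2\,(x'+zs^2+2\omega s)/x.$$

Maximizing over $\eta_2$ gives

$$P(\delta;S_0)=\text{const}+\log\det C-p\log\frac{x'}x-L\min_{s>0}\left\{\frac pL\log\left(1+\frac{zs^2+2\omega s}{x'}\right)-2\log s\right\}.$$

We treat the three non-constant terms in turn.

The graph $H$ has $L-1$ eigenvalues equal to $-1$, a further $M-2$ equal to 0, and four others of modulus at most $L+1$. It contributes $O(\log L)$ to $\log\det C$. A separate complete graph of size $k_j$ contributes

$$\log\frac{x-k_j+1}x+(k_j-1)\log\left(1+\frac1x\right)=\log(z+y_j)+\log\frac ML+1+o(1).$$

The derivative of $p\log(x'/x)$ with respect to $z$ is $pMb_{22}/(xx')=O(M^{3/2})$. This term is therefore constant up to $o(L)$.

Finally, $p/(Lx')\to1$, so the expression in braces converges to $zs^2+2s-2\log s$, locally uniformly in $s$. The expression is convex in $\log s$, and its limit tends to infinity at both ends, uniformly in $z$. Its minimum therefore converges to

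$$g(z)=\min_{s>0}\,(zs^2+2s-2\log s).$$

Altogether,

$$\frac{P(\delta;S_0)-\text{const}}L\longrightarrow\frac1N\sum_{j=1}^N\log(z+y_j)-g(z). \tag{5}$$

### 3.3. Choice of clique sizes

The two terms in (5) can be made to cancel. The minimizer defining $g$ solves $zs^2+s=1$. Hence

$$s(z)=\frac{\sqrt{1+4z}-1}{2z},\qquad g'(z)=s(z)^2=\frac{1-s(z)}z.$$

The law of Marchenko and Pastur (1967), with density $m(t)=(2\pi)^{-1}\sqrt{(4-t)/t}$ on $(0,4)$, has the transform $\int m(t)(1+zt)^{-1}dt=s(z)$. Substituting $y=1/t$, we get

$$g'(z)=\int_0^4\frac{t\,m(t)}{1+zt}\,dt=\int_{1/4}^\infty\frac{\mu(y)}{z+y}\,dy,\qquad \mu(y)=\frac{\sqrt{4y-1}}{2\pi y^2},$$

where $\mu$ is a probability density. With $\psi(z,y)=\log\{(z+y)/(1+y)\}$, it follows that

$$g(z)-g(1)=\int\psi(z,y)\mu(y)\,dy.$$

So the limit in (5) becomes flat when the $y_j$ are distributed according to $\mu$. Since $\mu$ is positive on an interval, we can perturb it in any direction.

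Let $h$ be smooth with compact support in $(1,2)$, and put $F_h(z)=\int h(y)(z+y)^{-1}dy$. For small $\gamma>0$, the function $\nu=\mu-\gamma h'$ is a probability density. Integration by parts gives

$$\int\psi(z,y)\nu(y)\,dy-g(z)=\gamma F_h(z)+\text{const}. \tag{6}$$

The functions $F_h$ are dense in $C[1,2]$. Indeed, their closure is a linear space containing $(z+y)^{-1}$ for $1<y<2$. By differentiation in $y$ it contains all positive powers of $(z+3/2)^{-1}$, and Weierstrass's theorem applies.

Given a continuous $F$, we now make the following choices in order.

1. Choose $h$ with $F_h$ close to $F$, and fix $\gamma$.
2. Choose $y_1,\dots,y_N$ so that $N^{-1}\sum_j\psi(z,y_j)$ is uniformly close to the integral in (6). This is possible because $\psi$ is bounded, continuous in $y$ and 1-Lipschitz in $z$.
3. Take $M$ large in (5).
4. Take $\delta^*$ close to $1/\lambda$.

Then $P(\delta;\Sigma^*)/(\gamma L)$ is as close as we wish to $F(z)$ plus a constant. Since $M/L\to0$, the map $z\mapsto-1/x$ differs from an increasing affine map by a reparametrization of $[1,2]$ which tends uniformly to the identity. We have proved the following.

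**PROPOSITION 1.** *Let $F$ be continuous on $[1,2]$ and let $\varepsilon>0$. There is an RCOR model on a decomposable graph, with two vertex classes and one edge class, and a true distribution in it with $\delta^*>0$, such that*

$$\sup_{1\le z\le2}\big|aP\{\delta(z);\Sigma^*\}-c-F(z)\big|<\varepsilon$$

*for some $a>0$, some $c$, and some increasing affine map $\delta(\cdot)$ into the negative admissible values. In particular, for each $m$ there is such a model whose population log-likelihood has $m$ separated peaks on which the partial correlation has the wrong sign.*

For the last assertion, take $F(z)=-\cos(2\pi mz)$ and $\varepsilon=1/2$.

## 4. Atomic vertex classes and one edge class

### 4.1. Negative partial correlation

When every vertex has its own scale, the profile is a sum over the connected components of the graph. This allows a more direct construction.

Fix $N\ge2$, numbers $\kappa_j\in(0,1)$ and weights $w_j>0$. For large $L$ put $k_j=\lfloor\kappa_jL\rfloor$. Let $H$ consist of $N$ disjoint complete graphs of sizes $k_1,\dots,k_N$, together with a hub joined to all their vertices. For each $j$, add $\lfloor w_jL\rfloor$ separate complete graphs of size $k_j$.

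Let $-\lambda$ be the smallest eigenvalue of $H$. This graph contains an induced path on three vertices, and its adjacency matrix is the sum of that of the complete graphs and that of a star. Hence $\sqrt2\le\lambda\le1+\sqrt{NL}$, and all its eigenvalues have modulus at most $L+\sqrt{NL}$. The eigenvalue $-\lambda$ is simple: its eigenvector has value $-1$ at the hub and $1/(\lambda+k_j-1)$ on the $j$th complete graph.

Let $\delta^*\uparrow1/\lambda$. Choose the true scales on $H$ so that its block of $\Sigma^*$ tends to $ee^\top$, where $e$ is $-1$ at the hub and $1$ elsewhere. Use unit scales on the other components, and call the limit $S_0$.

Put $\delta=-t/L$ with $1/4\le t\le1/2$, and let $u_j=1+(k_j-1)\delta$, so that $u_j\to1-\kappa_jt$. By symmetry and strict concavity, the maximizing scales are constant on each complete graph. On $H$, with scale $a_0$ at the hub and $a_j$ on the $j$th complete graph, the trace term is

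$$a_0^2+\sum_jk_ju_ja_j^2+2|\delta|a_0\sum_jk_ja_j.$$

Dropping the last sum gives an upper bound for the profile, attained at $a_0=1$ and $a_j=u_j^{-1/2}$. At these values the dropped sum is $O(1)$. The log-determinant of this block of $C$ is also $O(1)$, since all but $N+1$ eigenvalues of $H$ equal $-1$. So $H$ contributes

$$-\sum_jk_j\log u_j+\text{const}+O(1).$$

On a separate complete graph of size $k_j$, the block of $C$ has eigenvalues $u_j$ and $1-\delta$, with multiplicities 1 and $k_j-1$. The corresponding eigenvalues of $S_0$ are $\{1+(k_j-1)/\lambda\}^{-1}=O(L^{-1/2})$ and $(1-1/\lambda)^{-1}$. For this block,

$$\operatorname{tr}(CS_0)=\frac{(k_j-1)(1-\delta)}{1-1/\lambda}\{1+O(L^{-3/2})\}.$$

Its contribution is therefore

$$\log\det C-k_j\log\operatorname{tr}(CS_0)+\text{const}=\log u_j+\text{const}+o(1).$$

Adding the components gives, uniformly in $t$,

$$\frac{P(\delta;S_0)-\text{const}}L\longrightarrow\sum_j(w_j-\kappa_j)\log(1-\kappa_jt).$$

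By differentiation in $\kappa$, the closed span of the functions $\log(1-\kappa t)$, $0<\kappa<1$, contains all positive powers of $t$. It is therefore $C[1/4,1/2]$. Any real coefficients $c_j$ can be obtained, up to a common factor $\gamma>0$, by taking $w_j=\kappa_j+\gamma c_j$ with $\gamma$ small. Putting $t=(3-z)/4$, and choosing first $L$ and then $\delta^*$, we obtain the next result.

**PROPOSITION 2.** *Proposition 1 remains true with atomic vertex classes in place of two vertex classes.*

### 4.2. Marginal likelihood

Højsgaard and Lauritzen (2008, Section 4.4) suggested the marginal likelihood of the empirical correlation matrix $R$ as a way of avoiding non-uniqueness. For atomic vertex classes and $f\ge p$, integrating the diagonal out of the Wishart density gives, up to a factor free of $\delta$,

$$\mathcal L(\delta)=\int\exp\{f\,\ell(ACA;R)/2\}\prod_\alpha\frac{d\eta_\alpha}{\eta_\alpha}.$$

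If $f\to\infty$ and $R\to R^*$, then $(2/f)\log\mathcal L(\delta)\to P(\delta;R^*)$ for each admissible $\delta$. For the upper bound, bound the integrand by $e^{(f-2)P/2}e^\ell$. For the lower bound, integrate over a small ball around the maximizer.

The profiles for $\Sigma^*$ and for its correlation matrix differ by a constant. In the models of Proposition 2 with $m$ peaks, the marginal likelihood therefore also has at least $m$ local maxima with the wrong sign, almost surely for all large $f$.

*Example 2.* Even the global maximum of $\mathcal L$ need not be unique. Take two copies of the complete bipartite graph $K_{3,3}$, and let $R$ be block diagonal. In the first block all correlations equal $r<1$. The second block is obtained from the first by changing the signs of the variables on one side of the bipartition.

Then $\mathcal L$ is even in $\delta$, and it tends to zero at the endpoints $\pm1/3$. At $r=1$,

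$$P(\delta;R)=\text{const}+2\log(1-9\delta^2)-6\log(1+3\delta)-6\log(1-3\delta)=\text{const}-4\log(1-9\delta^2).$$

So for $r$ near 1 and $f$ large, zero does not maximize $\mathcal L$, and there are two global maxima of opposite sign.

### 4.3. Non-negative partial correlation

Now take any graph with at least one edge. Write $\rho=-\delta$ and suppose that $\rho^*\ge0$. Let $r_{\alpha\beta}(\rho)$ be the correlations of $(I-\rho T)^{-1}$. After rescaling, we may assume that $S$ has entries $r_{\alpha\beta}(\rho^*)$.

For an edge $e=\{\alpha,\beta\}$, with $b$ the set of remaining vertices, the marginal concentration matrix of $e$ is $I-h$, where

$$h=\rho T_{ee}+\rho^2T_{eb}(I-\rho T_{bb})^{-1}T_{be}.$$

For admissible $\rho\ge0$, the entries of $h$ are convergent power series in $\rho$ with non-negative coefficients. Hence

$$r_{\alpha\beta}(\rho)=h_{\alpha\beta}\{(1-h_{\alpha\alpha})(1-h_{\beta\beta})\}^{-1/2}$$

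is zero at $\rho=0$ and strictly increasing for $\rho\ge0$.

Consider a solution of the likelihood equations, with scales $a_\alpha$ and partial correlation $\rho$. The right side of (1) is strictly increasing in $\rho$ and vanishes at zero. So $\rho=0$ if $\rho^*=0$, and $\rho>0$ otherwise. In the latter case, (2) and (3) give

$$a_\alpha-\frac1{a_\alpha}=\rho\sum_{\beta\sim\alpha}r_{\alpha\beta}(\rho^*)a_\beta,\qquad\sum_\alpha a_\alpha^2=\operatorname{tr}(C^{-1}). \tag{7}$$

The numbers $\sigma_\alpha=\sqrt{(C^{-1})_{\alpha\alpha}}$ satisfy the same equations with $r_{\alpha\beta}(\rho)$ in place of $r_{\alpha\beta}(\rho^*)$. At isolated vertices $a_\alpha=\sigma_\alpha=1$.

Suppose that $\rho<\rho^*$. Let $\theta$ be the least ratio $a_\alpha/\sigma_\alpha$ over non-isolated vertices. At a vertex attaining it,

$$\theta\sigma_\alpha-\frac1{\theta\sigma_\alpha}>\theta\rho\sum_{\beta\sim\alpha}r_{\alpha\beta}(\rho)\sigma_\beta=\theta\sigma_\alpha-\frac\theta{\sigma_\alpha}.$$

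Thus $\theta>1$, which contradicts $\sum a_\alpha^2=\sum\sigma_\alpha^2$. The case $\rho>\rho^*$ is excluded in the same way, using the greatest ratio. So $\rho=\rho^*$, and strict concavity identifies the scales.

**PROPOSITION 3.** *In an RCOR model with atomic vertex classes and one edge class, suppose that the true partial correlation is non-negative. Then $K^*$ is the only solution of the population likelihood equations.*

On a bipartite graph the sign condition can be dropped, by changing the signs of the variables on one side.

## 5. Two vertex classes and many edge classes

We now arrange that the admissible partial correlations project onto a polygon which crosses a parabola exponentially often. Describing such a polygon by repeated folding is an idea of Ben-Tal and Nemirovski (2001). The expansion of $z^2$ by the tent map is the one used by Yarotsky (2017).

### 5.1. Model specification

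A *template* is a matrix

$$B(\xi)=I+\sum_i\xi_{u(i)}B_i$$

with at most six terms in the sum, where each $B_i$ is a symmetric 0–1 matrix with at most one 1 in each row. Terms may be repeated and may have non-zero diagonals.

To turn a template into a coloured graph, replace each row index by a copy of $\mathbb Z_{17}^2$. This plane has 18 lines through the origin. Allot three of them to each $i$, using no line twice. Let $N_i$ be the adjacency matrix which joins distinct points whose difference lies on one of those three lines.

The $N_i$ are 48-regular, with zero diagonals and disjoint supports. Hence $T^u=\sum_{u(i)=u}B_i\otimes N_i$ defines an edge colouring of a simple graph. Put $\delta=\xi/48$. On vectors which are constant on each copy, $C$ acts as $B(\xi)$.

A non-trivial character of $\mathbb Z_{17}^2$ is trivial on exactly one line. Its eigenvalue under $N_i$ is therefore 14 for at most one $i$, and $-3$ for the others. If all $|\xi_u|\le1$, the remaining eigenvalues of $C$ are thus at least $1-29/48>0$.

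Let $k\ge1$ and $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. We use $2k+2$ edge classes, with parameters $\xi=(z_0,\dots,z_k,w_0,\dots,w_k)$. The graph is the disjoint union of the graphs of the templates

$$(1+z_s)I+2z_{s-1}X,\qquad(1+w_s)I+(4w_{s-1}+z_s)X\qquad(1\le s\le k), \tag{8}$$

$$I+z_kX,\qquad I+4w_kX, \tag{9}$$

$$\begin{pmatrix}1&z_0&0&0\\z_0&1&2w_0&0\\0&2w_0&1&z_0\\0&0&z_0&1\end{pmatrix}. \tag{10}$$

It has $p=1156(k+2)$ vertices. The class $V_2$ consists of the first and last copies in (10), and $V_1$ contains all other vertices.

Put $t=\eta_2/\eta_1$. Then $K=\eta_1^2D_tCD_t$, where $D_t$ is diagonal with entries 1 on $V_1$ and $t$ on $V_2$. Let $v(t)$ take the values $-t,1,-1,t$ on the four copies in (10), and vanish elsewhere. Then $v(t)=D_tv(1)$ and

$$v(t)^\top Cv(t)=578\{(t-z_0)^2+1-2w_0-z_0^2\}. \tag{11}$$

### 5.2. The boundary of the parameter space

If $C$ is positive semidefinite, so is every template. This gives

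$$z_s\ge2|z_{s-1}|-1,\quad 4w_{s-1}\le1-z_s+w_s,\quad |z_k|\le1,\quad w_k\le\tfrac14,\quad 2w_0\le1-z_0^2. \tag{12}$$

In particular, all $|z_s|\le1$. On $[-1,1]$ define

$$\tau(z)=2|z|-1,\qquad\varphi_0=\tfrac12,\qquad\varphi_{j+1}(z)=1-|z|+\tfrac14\varphi_j\{\tau(z)\}.$$

By induction, $\varphi_j$ is 2-Lipschitz, takes values in $[0,3/2]$, and satisfies

$$\varphi_j(z)=1-z^2+4^{-j}\{\tau^j(z)^2-\tfrac12\},$$

where $\tau^j$ is the $j$th iterate. The function $(1-z)/2+\varphi_j(z)/4$ is non-increasing. Backward induction in (12) therefore yields $2w_s\le\varphi_{k-s}(z_s)$.

Call $t\in(0,1)$ *blocked* if $\tau^k(t)=0$, and *free* if $\tau^k(t)^2>1/2$. The blocked values are the odd multiples of $2^{-k}$. They divide $(0,1)$ into $2^{k-1}+1$ intervals, each of which contains free values.

*If $t$ is blocked, then $v(t)^\top Cv(t)>0$ for every positive semidefinite $C$ with this colouring.* Otherwise (11) and (12) would give $z_0=t$ and $2w_0=1-t^2>\varphi_k(t)$.

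*If $t$ is free, there is a positive semidefinite $C_t$ with this colouring whose kernel is spanned by $v(t)$.* To see this, take $\gamma<1$ close to 1, and put $z_s=\tau^s(t/\gamma)$ and $2w_s=\varphi_{k-s}(z_s)$. All $|\xi_u|\le1$, and the templates (8) and (9) are positive semidefinite.

Multiplying $\xi$ by $\gamma$ makes these templates positive definite, and gives $z_0=t$ and $2w_0>1-t^2$. Now lower $w_0$ to $(1-t^2)/2$. Among their eigenvalues only $1+w_1+4w_0+z_1$ decreases, and it stays positive. The template (10) is orthogonally similar to

$$\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\oplus\begin{pmatrix}1&t\\t&2-t^2\end{pmatrix},$$

so it is positive semidefinite with a one-dimensional kernel. By (11), this kernel corresponds to $v(t)$.

### 5.3. Number of peaks

Fix a free value $t^*$ and take as the true concentration matrix

$$K^*_\varepsilon=\varepsilon^{-1}\|v(t^*)\|^{-2}\,D_{t^*}\{(1-\varepsilon)C_{t^*}+\varepsilon I\}D_{t^*}.$$

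As $\varepsilon\downarrow0$, its inverse $\Sigma^*_\varepsilon$ tends to $S_0=v(1)v(1)^\top$.

Suppose that $t$ is blocked. The positive semidefinite matrices $C$ form a compact set, so there is $c_0>0$ with $\operatorname{tr}(D_tCD_t\Sigma^*_\varepsilon)\ge c_0$ for all of them and all small $\varepsilon$. Since $\det C\le1$ and $t<1$, we have $\ell\le p\log\eta_1^2-c_0\eta_1^2$. Hence there is a level $c$, independent of small $\varepsilon$, with $\ell<c$ at every blocked ratio.

Suppose that $t$ is free, and put

$$K_{t,\gamma}=\gamma^{-1}D_t\{(1-\gamma)C_t+\gamma I\}D_t. \tag{13}$$

As $\gamma\downarrow0$ we have $\ell(K_{t,\gamma};S_0)=(p-1)\log(1/\gamma)+O(1)$. Choose one free value in each interval, then $\gamma$, and then $\varepsilon$. Each interval then contains a ratio at which the population log-likelihood exceeds $c$. This gives $2^{k-1}+1$ separated peaks.

For an upper bound, consider any RCOR model whose connected components have at most $d$ vertices. Introduce the entries of $\Gamma=C^{-1}$ within components as further unknowns. Then (1), (2) and $C\Gamma=I$ are equations of degree at most three in $n\le p(d+1)$ unknowns. By Milnor (1964), their real solution set has at most $3\cdot5^{n-1}$ connected components.

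Neither $\det C$ nor any $\eta_u$ vanishes on this set, so the admissible solutions form a union of components. Each such component is semialgebraic and consists of stationary points, so $\ell$ is constant on it. Distinct peaks therefore contain distinct components.

**PROPOSITION 4.** *For each $k\ge1$ there is an RCOR model with two vertex classes, on $p=1156(k+2)$ vertices in connected components of size at most 1156, and a true distribution in it for which the population log-likelihood has $2^{k-1}+1$ separated peaks. Conversely, if the components of an RCOR model have size at most $d$ and $S$ is positive definite, there are at most $5^{p(d+1)}$ separated peaks.*

For each fixed $d\ge1156$, the logarithm of the largest possible number of peaks is thus of exact order $p$.

### 5.4. Computing the estimate

A small addition to the graph encodes a combinatorial problem in the ratio $t$, in the spirit of Matsui (1996). It is NP-complete to decide whether signs can be assigned to $1,\dots,n$ so that no triple in a given family has three equal signs (Lovász, 1973).

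Given such a family, put $k=4n+1$ and $s_i=4i-3$. Add, within $V_1$, the template $I+4z_{s_i+1}X$ for each $i$, and the template $I+(z_{s_h}+z_{s_i}+z_{s_j})X$ for each triple $\{h,i,j\}$. Let $p$ be the new number of vertices and take $S=S_0+\varepsilon I$ with $\varepsilon=2^{-p^3}$. This input has polynomial length.

Suppose that a valid assignment exists. Construct an orbit $z_s=\tau(z_{s-1})$ backwards from $z_k=3/4$; the sign of each earlier term can be chosen freely. Give $z_{s_i}$ the sign assigned to $i$, and take $z_0>0$ and $z_{s_i+2}<0<z_{s_i+3}$.

Then $|z_{s_i+1}|<1/4$ and $3/8<|z_{s_i}|<5/8$, so the new templates are positive definite. The value $t=z_0>3/16$ is free, and the construction of $C_t$ still applies. Take $\gamma=\varepsilon$ in (13). The matrix in braces has all eigenvalues at least $\varepsilon$ and largest eigenvalue at least 1, and $\operatorname{tr}(K_{t,\varepsilon}S)\le2p$. Hence

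$$\max\ell\ge\log(1/\varepsilon)-2p\log(16/3)-2p>3p^2.$$

Suppose instead that no valid assignment exists. For admissible $C$ put

$$e_s=2w_s+z_s^2-1,\qquad g_s=(1+z_s)^2/4-z_{s-1}^2.$$

By (12), we have $g_s\ge0$, $e_{s-1}+g_s\le e_s/4$ and $e_k\le1/2$. If $e_0\ge-4^{-k}/2$, it follows that $|e_s|\le4^{s-k}/2$ and $g_s\le4^{s-k-1}$. Since $|z_{s_i+1}|\le1/4$ and $s_i+1\le k-3$, this gives

$$z_{s_i}^2\ge\frac9{64}-\frac1{256}>\frac19.$$

The templates for the triples would then make the signs of the $z_{s_i}$ a valid assignment.

Thus $e_0<-4^{-k}/2$, and (11) gives $v(t)^\top Cv(t)\ge4^{-k}\max(1,t^2)$ for all $t>0$. With $\bar\eta=\max(\eta_1,\eta_2)$,

$$\ell\le p\log\bar\eta^2-4^{-k}\bar\eta^2\le p\log(4^kp)<p^2.$$

Comparing the two cases gives the following.

**PROPOSITION 5.** *Given an RCOR model with two vertex classes and a rational positive definite matrix $S$, it is NP-hard to compute $\max_K\ell(K;S)$ to within an additive error $p^2$.*

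## 6. Models without edges between vertex classes

In Jensen's example no edge joins different vertex classes, whereas our constructions rely on such edges. This difference accounts for their different behaviour in large samples.

If there are no such edges, $C$ is block diagonal with blocks $C_u$, $u\in\mathcal V$. Consider a solution for $S=\Sigma^*$, and put $\gamma_u=(\eta_u/\eta_u^*)^2$. Equation (2), and equation (3) with $C'=C^*$, become

$$\gamma_u\operatorname{tr}\{C_u(C_u^*)^{-1}\}=|u|,\qquad\sum_u\gamma_u|u|=\sum_u\operatorname{tr}(C_u^*C_u^{-1}).$$

The inequality between arithmetic and harmonic means, applied to the eigenvalues of $C_u^*C_u^{-1}$, gives $\operatorname{tr}(C_u^*C_u^{-1})\ge\gamma_u|u|$. Equality must hold for every $u$, so $C_u$ is proportional to $C_u^*$. Both have unit diagonal, and hence $C_u=C_u^*$ and $\gamma_u=1$.

**PROPOSITION 6.** *If no edge joins different vertex classes, then $K^*$ is the only solution of the population likelihood equations, whatever the edge colouring.*

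## 7. Discussion and perspectives

Uniqueness for edge regular colourings does not extend to general RCOR models under the assumptions of a correct model, a large sample, a decomposable graph and three parameters, even taken together. Propositions 3 and 6 give two further classes in which it does hold in large samples.

The global maximum likelihood estimate remains consistent in each fixed model, as does any ascent algorithm started at a consistent estimate. The examples show that the starting value matters at every sample size. They also show that multiple local maxima are not, by themselves, evidence against an RCOR model.

The graphs in Sections 3–5 are large, and we have not tried to optimize the constants. The covariance matrices there are nearly singular, and those in Proposition 5 have exponentially large condition numbers. Disjoint copies of Example 1, with separate edge colours, give at least $2^{p/9}$ local maxima with a bounded condition number, but they use many vertex classes.

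We do not know whether a bound on the condition number of $C^*$ limits the number of maxima in models with three parameters. For unrestricted graphs, it also remains to locate the logarithm of the largest number of peaks between the orders $p$ and $p^2$ given by Proposition 4.

## References

Ben-Tal, A. and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res. 26*, 193–205.

Bogdan, M., A. Chojecki, I. Hejný, B. Kołodziejek, and J. Wallin (2025). Identifying network hubs with the partial correlation graphical LASSO. arXiv:2508.12258.

Drton, M. and T. S. Richardson (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika 91*, 383–392.

Eaton, M. L. and D. A. Freedman (2000). Notes on the MLE in curved exponential families. Unpublished notes, University of California, Berkeley.

Gehrmann, H. (2011). Lattices of graphical Gaussian models with symmetries. *Symmetry 3*, 653–679.

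Højsgaard, S. and S. L. Lauritzen (2008). Graphical Gaussian models with edge and vertex symmetries. *J. R. Statist. Soc. B 70*, 1005–1027.

Jensen, S. T. and J. Madsen (2004). Estimation of proportional covariances in the presence of certain linear restrictions. *Ann. Statist. 32*, 219–232.

Jin, C., Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In *Advances in Neural Information Processing Systems 29*.

Lovász, L. (1973). Coverings and colorings of hypergraphs. In *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pp. 3–12.

Marchenko, V. A. and L. A. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR Sbornik 1*, 457–483.

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *J. Global Optim. 9*, 113–119.

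Milnor, J. (1964). On the Betti numbers of real varieties. *Proc. Amer. Math. Soc. 15*, 275–280.

Sundberg, R. (2010). Flat and multimodal likelihoods and model lack of fit in curved exponential families. *Scand. J. Statist. 37*, 632–643.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks 94*, 103–114.
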